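# Invariant polytopes for wavelets and subdivisions: an exponential lower bound and nearly optimal extra vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the size of the polytopes produced by the invariant polytope algorithm of Guglielmi and Protasov for two classical families of transition matrices of large order $N$. Let the algorithm start from leading eigenvectors with arbitrary balancing. Allow also extra vertices on the coordinate axes that satisfy the termination condition with a factor two to spare. We prove that it then needs at least $2^{N/4}$ pairs of vertices for Daubechies wavelets, and at least $2^{N/2}$ pairs for the $2N$-point Deslauriers–Dubuc scheme.

We then construct different extra vertices, with which the algorithm stops after a bounded number of iterations and has $d+O(1)$ pairs of vertices in dimension $d$. This is optimal up to the additive constant. The construction works for all Deslauriers–Dubuc schemes of large order, and for at least one of any six consecutive large orders of minimum phase Daubechies wavelets.

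## 1. Introduction

The *joint spectral radius* of a finite family $\mathcal A$ of $d\times d$ matrices, introduced by Rota and Strang [RS], is
$$\rho(\mathcal A)=\lim_{n\to\infty}\max_{\Pi\in\mathcal A^n}\|\Pi\|^{1/n},$$
where $\mathcal A^n$ is the set of products of length $n$. It equals the supremum of $\rho(\Pi)^{1/n}$ over all $n$ and all $\Pi\in\mathcal A^n$ [BW]. Since the work of Daubechies and Lagarias [DL], it has been the main tool for finding exact Hölder exponents of wavelets.

**Definition 1.** A product $\Pi\in\mathcal A^n$ is *spectrum maximizing* (an s.m.p.) if $\rho(\Pi)^{1/n}=\rho(\mathcal A)$. A polytope $Q=-Q$ with nonempty interior is *invariant* if $AQ\subset\rho(\mathcal A)Q$ for all $A\in\mathcal A$.

The algorithm of [GP13] certifies an s.m.p. by constructing an invariant polytope. In [GP15], Guglielmi and Protasov added two devices to it: the balancing of several s.m.p.'s, and extra initial vertices. With these they found the regularity of Daubechies wavelets of orders $N\le20$. Their polytopes grow from $4$ pairs of vertices for $N=4$ to $2480$ pairs for $N=20$. Mejstrik [M] improved the algorithm and reached $N=42$. It is natural to ask whether this growth continues, and whether it is caused by the matrices or by the starting vectors.

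The closest lower bounds we know are those of Ahmadi and Jungers [AJ]. They show that, for suitably chosen pairs of matrices of a fixed size, polytope Lyapunov functions need arbitrarily many facets. We know of no earlier asymptotic bounds for invariant polytopes of wavelet matrices.

We prove that the growth is at least exponential for the initial sets generated by the rules of [GP15, Sections 3 and 4], and for a wider class described in Definition 2 (Theorem 1). The proof needs no knowledge of the s.m.p. We also prove that, when a certain phase of the filter is at most $\pi/7$ in modulus, other extra vertices reduce the number of pairs to $d+O(1)$ (Theorem 2). Sections 5 and 6 verify this condition for all Deslauriers–Dubuc schemes, and for one of any six consecutive large orders of minimum phase Daubechies wavelets.

Several ingredients are known. The cycle $\{2\pi/3,4\pi/3\}$ of the doubling map governs the asymptotic regularity of Daubechies wavelets; see Cohen and Conze [CC], Volkmer [V], and Lau and Sun [LS]. The asymptotics of the Daubechies polynomials and of the phase of the filters were studied in [SS] and [KL]. The function $U$ and the telescoping inequality of Lemma 3 below follow the sub-action method of ergodic optimization; see [B].

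## 2. Statement of the problem

Let $P_N(y)=\sum_{k=0}^{N-1}\binom{N-1+k}{k}y^k$ and $p\in\{1,2\}$. Let $L$ be any real polynomial of degree $d=p(N-1)$ such that
$$L(1)=1,\qquad |L(e^{i\pi t})|^2=P_N\bigl(\sin^2\tfrac{\pi t}2\bigr)^p .$$
For $p=1$ these are the reduced symbols of Daubechies wavelets. For $p=2$ they include that of the $2N$-point scheme [DD]. Write $2L(z)=\sum q_kz^k$. As in [GP15, Section 6], the transition matrices are
$$(B_0)_{ik}=q_{2i-k-1},\qquad (B_1)_{ik}=q_{2i-k},\qquad i,k=1,\dots,d .$$
We identify $\mathbb R^d$ with the real polynomials of degree less than $d$. Then
$$(B_jf)(w)=\sum_{z^2=w}z^{-j}L(z)f(z),\qquad j=0,1. \tag{1}$$
We put $\omega=e^{2\pi i/3}$ and $\lambda=|L(\omega)|$, and write $\|f\|_1$ for the sum of the moduli of the coefficients of $f$.

**The algorithm.** The matrices are divided by the averaged spectral radius of a candidate s.m.p., and a finite initial set $\mathcal V_0$ is stored. Each iteration applies both normalized matrices to the points stored in the preceding one. An image is discarded if it is interior to the symmetrized convex hull of the stored points, or equals one of them up to sign. Otherwise it is stored. The algorithm stops when an iteration stores nothing.

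If it stops with a polytope with nonempty interior, then the normalized matrices are $\tilde B_j=B_j/\rho(B_0,B_1)$. The polytope is invariant, and it is the symmetrized convex hull of the orbit of $\mathcal V_0$ under $\tilde B_0,\tilde B_1$.

**Definition 2.** Fix $a\ge0$. An initial set is *standard* if it consists of at least one root and any finite number of extra vertices of the following kinds.

- A *root* is a real leading eigenvector of any product of $B_0,B_1$, with any nonzero multiplier.
- An *extra vertex* $x\neq0$ satisfies $\|x\|_1\le N^a|x(\omega)|$. In addition, some s.m.p. has a real leading eigenvalue, with a right eigenvector $v\in\mathcal V_0$ and a left eigenvector $v^*$, such that $(v^*,v)=1$ and
$$|(v^*,\tilde\Pi x)|\le\tfrac12\quad\text{for all products }\tilde\Pi\text{ of }\tilde B_0,\tilde B_1\text{ of lengths }0,1,2. \tag{2}$$

**Example 1.** Balanced roots of s.m.p.'s and of almost maximizing products form a standard set. Multiples of coordinate vectors are monomials, so they satisfy $\|x\|_1=|x(\omega)|$. The termination criterion [GP15, Theorem 3] requires the left side of (2) to be less than $1$ for all products. The rule of [GP15, Section 4] makes it at most $0.1$ for short products, when the largest balancing factor is normalized to $1$. Thus this rule gives standard sets.

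## 3. Counting vertices. The main results

### 3.1. Notation and auxiliary facts

Throughout, $N$ is large, all estimates are uniform in $L$, and $C$ denotes absolute constants. For $t\in[0,1]$ put
$$g(t)=\begin{cases}\frac13\cos^{-2}\frac{\pi t}2,&t\le\frac12,\\[2pt] \frac43\sin^2\frac{\pi t}2,&t\ge\frac12,\end{cases}\qquad \tau(t)=1-\frac t2,\qquad U(t)=\prod_{k\ge1}g(\tau^kt).$$
The product converges, since $\tau$ contracts to $2/3$ and $g(2/3)=1$. Let
$$t_k=\tau^k\bigl(\tfrac13\bigr)=\tfrac23-\tfrac13\bigl(-\tfrac12\bigr)^k,\qquad \kappa=g\bigl(\tfrac13\bigr)U\bigl(\tfrac13\bigr)\approx0.484 .$$

**Lemma 1.** (a) *The zeros of $P_N$ lie in the disc $|y|\le\frac12$, and $1\le P_{N+1}/P_N\le6$ on $[0,1]$. This ratio converges to $1/(1-y)$ in a complex neighbourhood of $[0,\frac12)$, and to $4y$ in one of $(\frac12,1]$, locally uniformly. Uniformly on $[0,1]$,*
$$|L(e^{i\pi t})|=\lambda\, g(t)^{pN/2}e^{o(N)}.$$

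(b) $g(t/2)U(t/2)\le e^{-0.4(1-t)}U(t)$ *on* $[0,1]$.

(c) $\kappa<\min U$ *and* $\kappa<0.49$.

The proof is given in Appendix 1. Let $A(t)$ be a continuous argument of $L(e^{i\pi t})$. The *phase* $\Theta\in(-\frac\pi2,\frac\pi2]$ of $L$ is defined by
$$\Theta\equiv A\bigl(\tfrac13\bigr)+\sum_{k\ge1}(-1)^k\Bigl(A(t_k)-A\bigl(\tfrac23\bigr)\Bigr)\pmod\pi. \tag{3}$$

### 3.2. The two bounds

**Theorem 1.** *Let $N\ge N_0(a)$ and let $\mathcal V_0$ be standard. If the symmetrized convex hull of its orbit under $\tilde B_0,\tilde B_1$ is a polytope, then this polytope has at least*
$$\kappa^{-pN/4}e^{-o(N)}\ \ge\ 2^{pN/4}$$
*pairs of vertices. In particular, the algorithm cannot produce an invariant polytope in fewer than $pN/4-\log_2|\mathcal V_0|-1$ iterations.*

**Theorem 2.** *There are absolute constants $N_1,C_0$ with the following property. If $N\ge N_1$ and $|\Theta|\le\pi/7$, then $B_0$ and $B_1$ are both s.m.p.'s. Their leading eigenvectors can be supplemented by extra vertices so that the algorithm stops within $C_0$ iterations, with an invariant polytope having at most $d+C_0$ pairs of vertices.*

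**Remark 1.** Every invariant polytope has at least $d$ pairs of vertices, so only the constant in Theorem 2 can be improved. All but boundedly many of its extra vertices are divisible by $1+z+z^2$. They vanish at $\omega$, which Definition 2 excludes.

**Remark 2.** Both theorems are asymptotic and concern exact arithmetic. We do not estimate $N_0,N_1,C_0$, and we do not claim that the base in Theorem 1 is sharp. The transposed matrices are not considered.

### 3.3. A normal form of the transition matrices

Let $r=4/3$. Let $H$ be the real Hilbert space of complex power series $G(u)=\sum g_ku^k$ with $\|G\|^2=\sum|g_k|^2r^{2k}<\infty$. We write
$$[G]=(g_0,g_1,g_2),\qquad G^*(u)=\overline{G(\bar u)},\qquad e_\xi(u)=e^{-i\xi u}.$$
Define the model operators
$$M_jG(u)=\omega^je^{-iju/2}G^*(-u/2),\qquad j=0,1 .$$
Then $M_j(ce_\xi)=\omega^j\bar c\,e_{(\xi+j)/2}$. The norm of a multiplication operator on $H$ is at most the maximum modulus of the multiplier on $|u|=r$. Hence, if $G$ vanishes to order $k\ge0$ at zero,
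$$\|M_jG\|\le e^{2/3}2^{-k}\|G\|,\qquad |G(-\pi/3)|\le C(\pi/4)^k\|G\| . \tag{4}$$

For a binary word $w=j_n\dots j_1$, let $M_w=M_{j_n}\cdots M_{j_1}$, and let $\xi_w=0.j_n\dots j_1$ in base two. Up to a unimodular constant, $M_wG$ is $e_{\xi_w}$ times $G$ or $G^*$ evaluated at $(-\frac12)^nu$. Therefore
$$\|M_w\|\le C,\qquad |[M_wG]|\le C|[G]|,\qquad M_wG=c'e_{\xi_w}+O(2^{-n}\|G\|), \tag{5}$$
where $|c'|=|G(0)|$.

**Theorem 3.** *For large $N$ there exist a sign $\varsigma$, a number $\varepsilon=\kappa^{pN/2}e^{o(N)}$, and linear maps $f\mapsto G_f\in H$ and $S:\mathbb R^d\to\mathbb R^d$ with the following properties. The expression $\|f\|=(\|G_f\|^2+|Sf|^2)^{1/2}$ is a Euclidean norm. The number $c(f)=G_f(0)$ equals $f(\omega)$ times a fixed unimodular constant. With $T_j=\varsigma B_j/\lambda$:*

(a) $\|G_{T_jf}-M_jG_f\|+|ST_jf|\le N^{-2}\|f\|$;

(b) $c(T_jf)=\omega^j\bigl(\overline{c(f)}+(-1)^j\varepsilon e^{i\Theta}G_f(-\pi/3)\bigr)+O(\varepsilon N^{-2}\|f\|)$;

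(c) $|[G_{T_jf}]-[M_jG_f]|\le\varepsilon e^{o(N)}\|f\|$;

(d) $|[G_f]|\le CN^2\|f\|_1$ *and* $\varepsilon\|f\|\le e^{-\beta N}\|f\|_1$, *where $\beta>0$ is absolute.*

The proof is given in Appendix 2. From (a), (b) and (4) we get, with an absolute constant $C_1\ge1$,
$$\|T_jf\|\le0.98\|f\|+2|c(f)|,\qquad |c(T_jf)-\omega^j\overline{c(f)}|\le C_1\varepsilon\|f\| . \tag{6}$$

Let $\mathcal K_R=\{f:\|f\|\le R|c(f)|\}$, $\ \mathcal K=\mathcal K_{400}$ and $R_*=1/(100C_1\varepsilon)$. Fix $n_0=O(N)$ with $0.99^{n_0}\le\varepsilon$. For $300\le R\le R_*$, inequalities (6) give $T_j\mathcal K_R\subset\mathcal K_{0.99R+3}$, together with the following facts.

- The cone $\mathcal K_R$ is invariant, and every product of length $n_0$ maps it into $\mathcal K$.
- On $\mathcal K_R$, one step multiplies $|c|$ by a factor within $C_1\varepsilon R\le0.01$ of $1$.
- Outside $\mathcal K$ we have $\|T_jf\|\le0.985\|f\|$.

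**Lemma 2.** *Let $\Pi$ be a product of $n$ matrices $T_j$, and let $W(\Pi)$ be its real spectral subspace for the eigenvalues of modulus greater than $0.99^n$. Then $W(\Pi)\subset\mathcal K$, and $c:W(\Pi)\to\mathbb C$ is bijective. Moreover, $\rho(T_0,T_1)=1+O(\varepsilon)$.*

*Proof.* Suppose $f\in W(\Pi)\setminus\mathcal K$. Write $f=\Pi^kf'$, where $f'\in W(\Pi)$ and $\|f'\|=O(0.99^{-nk})$ as $k\to\infty$. The trajectory from $f'$ to $f$ avoids $\mathcal K$, so $\|f\|\le0.985^{nk}\|f'\|\to0$. This is impossible. Hence $W(\Pi)\subset\mathcal K$, and $c$ is injective on $W(\Pi)$.

If $\dim W(\Pi)<2$, then the complementary spectral subspace contains a polynomial $f\ne0$ of degree at most one. It satisfies $\|f\|_1\le2|f(\omega)|$, so $f\in\mathcal K_{R_*}$ by (d). Its trajectory enters $\mathcal K\setminus\{0\}$, and from then on $|c|$ changes by factors $1+O(\varepsilon)$. This contradicts the choice of the subspace.

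The same growth estimate on $W(\Pi)$ gives $\rho(\Pi)^{1/n}=1+O(\varepsilon)$, uniformly in $\Pi$. The last claim now follows from [BW]. $\square$

### 3.4. Proof of Theorem 1

Put $\tilde T_j=T_j/\rho(T_0,T_1)=\varsigma\tilde B_j$. Write $\varepsilon^+$ for any quantity of modulus at most $\varepsilon e^{o(N)}$. For a trajectory $f_0,\dots,f_n=\tilde T_wf_0$, Theorem 3(c), Lemma 2 and (5) give
$$\bigl|[G_{f_n}]-[M_wG_{f_0}]\bigr|\le\varepsilon^+\sum_{k<n}\|f_k\| . \tag{7}$$

**Step 1. Most of the orbit lies near a curve.** Call $f$ *mature* if $f=\tilde T_wf_0$ with $f_0\in\mathcal K$ and $|w|=n_0$. We call $\xi_w$ a *label* of $f$. By (5) and (7),
$$[G_f]=c(f)\bigl([e_{\xi_w}]+\varepsilon^+\bigr). \tag{8}$$
Images of mature vectors are mature. All roots are mature by Lemma 2.

By (d), an extra vertex $x$ lies in $\mathcal K_R$ for some $R\ge300$ with $\varepsilon R$ exponentially small. Hence its images under words of length at least $2n_0$ are mature. For its images $f$ under shorter words, the cone estimates, (5), (7) and (d) give
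$$|c(f)|=(1+o(1))|c(x)|,\qquad |[G_f]|\le CN^{a+2}|c(x)| . \tag{9}$$

**Step 2. Extra vertices have small $|c|$.** Let $v,v^*$ be as in (2). Apply the letters of the corresponding s.m.p. periodically, and let $y_k$ denote the image of a vector $y$ after $k$ steps.

The subspace $\{y:c(y_n)=0\}$ has codimension at most two. Its elements satisfy $R_*|c(y_k)|\le\|y_k\|$ for $k\le n$, because a nonzero vector of $\mathcal K_{R_*}$ keeps $c\neq0$ forever. By compactness of the Grassmannian, there is a subspace $Y$ of codimension two on which these inequalities hold for all $k$. By (6), $y_k\to0$ for $y\in Y$. Hence $v^*$ vanishes on $Y$.

Since $R_*>400$, we have $\mathbb R^d=W(T_0)\oplus Y$. For the decomposition $f=h+y$,
$$R_*|c(y)|\le\|y\|\le\|f\|+400|c(f)|+400|c(y)| .$$
So $c(h)=c(f)+O(\varepsilon\|f\|)$. Consequently there is $b\in\mathbb C$ such that
$$(v^*,f)=\operatorname{Re}\bigl(\bar b\,c(f)\bigr)+O(\varepsilon|b|\,\|f\|)\qquad\text{for all }f .$$
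Taking $f=v$ gives $1\le(1+o(1))|b||c(v)|$. The values of $c$ at $x$, $\tilde T_1\tilde T_0x$ and $\tilde T_0\tilde T_1x$ are $c(x)$, $\omega c(x)$ and $\bar\omega c(x)$, up to factors $1+o(1)$. So (2) gives $(\frac{\sqrt3}2-o(1))|b||c(x)|\le\frac12$. Therefore
$$|c(x)|\le0.58\,|c(v)| . \tag{10}$$

**Step 3. Separating the vertices.** Let $Q$ be the polytope, scaled so that $\max_Q|c|=1$. Up to sign, its vertices belong to the orbit. For $\xi\in[0,1]$ define the real-linear map
$$\Phi_\xi(f)=c(f)+N^{-a-3}\cdot\bigl(\text{the coefficient of }u^2\text{ in }e^{i\xi u}G_f(u)\bigr).$$
By (9) and (10), a vertex that is not mature has $|c|\le0.6$ and $|\Phi_\xi|\le0.7$. By (8), a mature point with label $\xi'$ has
$$\Phi_\xi(f)=c(f)\bigl(1-\tfrac12N^{-a-3}(\xi-\xi')^2+\varepsilon^+\bigr). \tag{11}$$

Take a vertex with $|c|=1$. It is mature, so it lies in $\mathcal K$. Apply to it a word $w$ of length $n_0$ with $|\xi_w-\xi|\le2^{-n_0}$. The resulting point of $Q$ has $|c|=1-O(N\varepsilon)$, so $|\Phi_\xi|\ge1-\varepsilon^+$ at this point.

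By convexity, the same inequality holds at some vertex. That vertex must be mature, and by (11) each of its labels is within $\varepsilon^{1/2}e^{o(N)}$ of $\xi$. Choose one label for each pair of mature vertices. These labels form an $\varepsilon^{1/2}e^{o(N)}$-net of $[0,1]$. So there are at least $\varepsilon^{-1/2}e^{-o(N)}=\kappa^{-pN/4}e^{-o(N)}$ pairs, which exceeds $2^{pN/4}$ by Lemma 1(c).

Finally, $k$ iterations store fewer than $2^{k+1}|\mathcal V_0|$ points. $\square$

## 4. Constructing the extra vertices

In this section we prove Theorem 2, so we assume $|\Theta|\le\pi/7$. Each step of a trajectory changes $|c|$ only by a relative amount $O(\varepsilon)$. We use $d-2$ vertices of size at least of order $1/\varepsilon$ in the kernel of $c$. With them, an accumulated loss of order $\varepsilon$ suffices to absorb a point. The following inequality provides that loss.

**Lemma 3.** *Let $n\ge2$, and let $\psi_{k-1}\equiv\psi_k+2\psi_{k+1}\pmod{2\pi}$ for $1\le k<n$. Put $m_k=1-\cos\psi_k$ and $\ell_n=\sum_{k=1}^n\bigl(\cos\Theta-\cos(\Theta+\psi_k)\bigr)$. Then*
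$$\ell_n\ge0.03\sum_{k=1}^nm_k-\bigl(m_0+|\sin\psi_0|+|\sin\psi_1|+|\sin\psi_{n-1}|\bigr).$$

*Proof.* Let $\theta_1+\dots+\theta_4\equiv0\pmod{2\pi}$, and put $\chi=\frac12(\theta_1+\theta_2)-\frac\pi4$. Grouping the terms in pairs gives
$$\sum\cos(\theta_i-\tfrac\pi4)\le2|\cos\chi|+2|\sin\chi|\le2\sqrt2 .$$
Applying this also to the angles $-\theta_i$, we get $|\sum\sin\theta_i|\le\sum(1-\cos\theta_i)$.

Use this for the angles $\psi_k,\psi_{k+1},\psi_{k+1},-\psi_{k-1}$, and sum over $1\le k<n$:
$$\Bigl|2\sum_{k=1}^n\sin\psi_k-\sin\psi_0-2\sin\psi_1+\sin\psi_{n-1}\Bigr|\le m_0+4\sum_{k=1}^nm_k .$$
It remains to note that $\ell_n=\cos\Theta\sum m_k+\sin\Theta\sum\sin\psi_k$, and that $\cos\frac\pi7-2\sin\frac\pi7>0.03$. $\square$

We shall choose small parameters $\eta,\sigma,\delta$, in this order and independently of $N$. Only words of bounded length will be needed. The symbol $o(\cdot)$ refers to $N\to\infty$ with the parameters and the length fixed. The constants $C$ depend on neither.

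**Step 1. The roots.** Let $f\in W(T_j)$. Write $f=T_j^nf'$ with $f'\in W(T_j)$ and $n=\lceil\log N\rceil$. Theorem 3(a) and (5) give
$$G_f=c(f)(e_j+o(1)),\qquad Sf=o(|c(f)|). \tag{12}$$
By Theorem 3(b) and the identity $-\omega e^{i\pi/3}=1$, the operator $T_j$ acts on $W(T_j)$ as
$$c\mapsto\omega^j\bar c+\varepsilon e^{i\Theta}c+o(\varepsilon|c|).$$
This is a perturbed reflection, with eigenvalues $\pm1+\varepsilon\cos\Theta+o(\varepsilon)$. The positive one, $\mu_j>1$, is leading. It has an eigenvector $v_j$ with
$$|c(v_j)|=1,\qquad |c(v_j)-e^{i\pi j/3}|\le C\varepsilon .$$

We claim that $\mu_0=\mu_1$. The first row of $B_0$ is $(q_0,0,\dots,0)$, and the last row of $B_1$ is $(0,\dots,0,q_d)$. Deleting these rows and the corresponding columns leaves the same matrix. So the two spectra agree, apart from $q_0$ and $q_d$. The extreme coefficients of a polynomial are bounded by its Mahler measure, and $g(t)g(1-t)=4/9$. Lemma 1(a) therefore gives
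$$|q_0|,|q_d|\le\lambda(2/3)^{pN/2}e^{o(N)}=o(\lambda),$$
and the claim follows.

In this section we put $\tilde T_j=T_j/\mu_0$. The sign $\varsigma$ has no effect on the algorithm.

**Step 2. The initial set.** Let $\sigma<\pi/6$. Let $\pi/3$ be an integer multiple of $\sigma$, and $\sigma$ an integer multiple of $\delta$. The set $\mathcal V_0$ has three parts.

- The *corners* are $v_0$, $v_1$ and $v_2=\tilde T_1v_0$. Note that $|c(v_2)-\omega|\le C\varepsilon$.
- The *grid points* are the vectors $f\in W(T_0)$ with $c(f)=e^{i\varphi}\cos\sigma$, where $\varphi\in\delta\mathbb Z$ and $\operatorname{dist}(\varphi,\frac\pi3\mathbb Z)\ge\sigma$.
- The *far points* are $2l\eta\varepsilon^{-1}y_l$, $\ l=1,\dots,d-2$. Here $(y_l)$ is an orthonormal basis of $\ker c$ such that $G_{y_l}$ vanishes to order at least $l/2$.

Such a basis exists, because vanishing to order $k$ imposes at most $2(k-1)$ real conditions on $\ker c$.

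Let $Q$ be the symmetrized convex hull of $\mathcal V_0$, and $\|\cdot\|_Q$ its Minkowski norm. By the Cauchy–Schwarz inequality, $\|y\|_Q\le\varepsilon\|y\|/\eta$ on $\ker c$. Expanding $c(f)$ in the basis $c(v_0),c(v_1)$, we obtain for large $N$
$$\|f\|_Q\le4|c(f)|+\varepsilon\|f\|/\eta\qquad\text{for all }f . \tag{13}$$

We also need a finer estimate. Let $v$ be a corner or a grid point, taken with either sign. Let $c(f)=c(v)+O(\varepsilon)$, and let $\vartheta\ge0$ be the angle between these two numbers. Then
$$\|f\|_Q\le\frac{|c(f)|}{|c(v)|}+\gamma\vartheta+\frac\varepsilon\eta\|f-v\|+o(\varepsilon), \tag{14}$$
where $\gamma=\tan\sigma$ for a corner and $\gamma=\tan(\delta/2)$ for a grid point.

To see this, order the signed corners and the grid points by the argument of $c$. Let $v'$ be the neighbour of $v$ on the side of $c(f)$, at angular distance $\chi$. Then $c(f)=\alpha c(v)+\alpha'c(v')$, where $\alpha=1+O(\varepsilon)$, $\ 0\le\alpha'=O(\varepsilon)$, and
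$$\alpha+\alpha'=\frac{|c(f)|}{|c(v)|}\Bigl(\cos\vartheta+\sin\vartheta\,\frac{|c(v)|-|c(v')|\cos\chi}{|c(v')|\sin\chi}\Bigr).$$
The last fraction tends to $\tan\sigma$ if $v$ is a corner, and to $0$ if $v'$ is a corner. Otherwise it equals $\tan(\delta/2)$. Since $f-\alpha v-\alpha'v'$ lies in $\ker c$ and equals $f-v+O(\varepsilon)$, we get (14).

We now show that every trajectory $f_k=\tilde T_{j_k}f_{k-1}$ with $f_0\in\mathcal V_0$ enters the interior of $Q$ within a bounded time. We exclude the trajectories that begin with $\tilde T_jv_j=v_j$, which the algorithm discards.

**Step 3. The far points.** For the $l$-th far point, Theorem 3(a),(b) and (4) give
$$\varepsilon\|f_1\|\le\eta b_l,\qquad |c(f_1)|\le\eta b_l,\qquad b_l=Cl\bigl((\pi/4)^{l/2}+N^{-2}\bigr).$$
Let $\eta\le1$. Since $l<2N$, there are absolute constants $b,l_0$ such that $b_l\le b$ for all $l$, and $5b_l<1$ for $l>l_0$. By (13), both images of each far point with $l>l_0$ are discarded at once.

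For the remaining far points, (6) gives
$$\varepsilon\|f_n\|\le0.98^{n-1}\eta b+o(1),\qquad |c(f_n)|\le(1+50C_1)\eta b+o(1).$$
Fix $\eta$ with $4(1+50C_1)\eta b\le\frac13$, and take $n$ with $0.98^{n-1}b\le\frac13$. Then $\|f_n\|_Q<1$ by (13).

**Step 4. First order motion of the other points.** Let $f_0=v_j$ with $j\in\{0,1\}$, and put $(\varphi_0,\xi_0)=(\pi j/3,j)$. Alternatively, let $f_0$ be a grid point with angle $\varphi_0$, and put $\xi_0=0$. Define
$$\varphi_k=\tfrac{2\pi}3j_k-\varphi_{k-1},\qquad \xi_k=\tfrac12(\xi_{k-1}+j_k),\qquad \psi_k\equiv\tfrac{2\pi}3\xi_k-2\varphi_k,$$
with $\psi_k\in[-\pi,\pi]$. Direct substitution gives, modulo $2\pi$,
$$\psi_k\equiv\pi j_k+\tfrac\pi3\xi_{k-1}+2\varphi_{k-1},\qquad \psi_{k-1}-2\psi_k\equiv(-1)^k6\varphi_0 . \tag{15}$$
Adding two consecutive instances of the second relation shows that Lemma 3 applies.

All $f_k$ lie in $\mathcal K$. Starting from (12), induction with Theorem 3(a),(b) and (15) gives
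$$G_{f_k}=c(f_k)e_{\xi_k}+o(1),\qquad Sf_k=o(1),\qquad c(f_k)=|c(f_0)|e^{i\varphi_k}+O(\varepsilon),$$
$$c(f_k)=\omega^{j_k}\,\overline{c(f_{k-1})}\,\bigl(1+\varepsilon e^{i(\Theta+\psi_k)}-\varepsilon\cos\Theta+o(\varepsilon)\bigr).$$
Hence
$$\frac{|c(f_n)|}{|c(f_0)|}=1-\varepsilon\ell_n+o(\varepsilon),\qquad |\arg c(f_n)-\varphi_n|\le C\varepsilon+\varepsilon\Bigl|\sum_{k=1}^n(-1)^k\sin(\Theta+\psi_k)\Bigr| . \tag{16}$$

**Step 5. The corners.** Let $f_0=v_j$ and $j_1=1-j$. Then $\psi_0=0$, $|\psi_1|=\pi$, and $\psi_{k-1}\equiv2\psi_k$. Call step $k$ a *jump* if $|\psi_k|\ge\pi/2$. Let $\nu_n\ge1$ be the number of jumps up to time $n$. At every other step $|\psi_k|=\frac12|\psi_{k-1}|$. So $\sum_{k\le n}|\psi_k|\le2\pi\nu_n$, and Lemma 3 gives
$$\ell_n\ge0.03\nu_n-2|\psi_n| .$$

Let $\varphi_n\equiv\pi m/3\pmod\pi$ with $m\in\{0,1,2\}$, and let $v=\pm v_m$ be the corner in the direction $\varphi_n$. The alternating sum in (16) has modulus at most $1+2\pi\nu_n$. So the angle in (14) satisfies $\vartheta\le C\varepsilon\nu_n$.

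We have $\psi_n\equiv\frac{2\pi}3(\xi_n-m)$. Thus $|\xi_n-m|\le|\psi_n|$ if $m\in\{0,1\}$, and $|\psi_n|\ge2\pi/3$ if $m=2$. In all cases,
$$\|f_n-v\|\le C|\psi_n|+o(1),\qquad |c(v)|\ge1-C\varepsilon|\psi_n| .$$
Fix $\sigma$ so small that $\vartheta\tan\sigma\le0.01\varepsilon\nu_n$. Then (14) and (16) give
$$\|f_n\|_Q\le1-\varepsilon\bigl(0.02\nu_n-C_\eta|\psi_n|\bigr)+o(\varepsilon),$$
where $C_\eta$ depends only on $\eta$.

Take an integer $q\ge1$ with $C_\eta\pi2^{-q}\le0.01$. After $q$ consecutive steps without a jump, the bracket is at least $0.01$. If there is no such run up to time $n$, then $\nu_n\ge n/q-1$, and the bracket exceeds $0.01$ once $n$ passes a fixed bound. So $\|f_n\|_Q<1$ for some bounded $n\ge2$. This also covers the trajectories of $v_2=\tilde T_1v_0$.

**Step 6. The grid points.** Here $6\varphi_0$ is at distance at least $6\sigma$ from $2\pi\mathbb Z$. By (15), $\max(|\psi_{k-1}|,|\psi_k|)\ge2\sigma$ for each $k$. Lemma 3 gives
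$$\ell_n\ge0.03\lfloor n/2\rfloor(1-\cos2\sigma)-5 .$$
There is a grid point in the direction $\varphi_n$. By (14) and (16),
$$\|f_n\|_Q\le1-\varepsilon\bigl(\ell_n-(n+C)\tan\tfrac\delta2-C/\eta\bigr)+o(\varepsilon).$$
Choose $n$ so that the lower bound for $\ell_n$ is at least $C/\eta+2$. Then choose $\delta$ with $(n+C)\tan\frac\delta2\le1$. We obtain $\|f_n\|_Q<1$.

**Conclusion.** The parameters and the times in Steps 3–6 are absolute constants. Every polytope of the algorithm contains $Q$, so the algorithm stops after a bounded number of iterations. Only the corners, the grid points and the first $l_0$ far points can have stored descendants. Hence $d+O(1)$ points are stored in all.

The final polytope has nonempty interior by (13), and both $\tilde T_j$ map it into itself. Since $\tilde T_jv_j=v_j$, both matrices are s.m.p.'s. Theorem 2 is proved. $\square$

## 5. Applications: the Deslauriers–Dubuc schemes

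For the $2N$-point scheme, $L(z)=z^{N-1}P_N\bigl((2-z-z^{-1})/4\bigr)$. Thus $A(t)=\pi(N-1)t$. Since $\sum_{k\ge1}(-1)^k(t_k-\frac23)=-\frac13$, formula (3) gives $\Theta=0$.

**Corollary 1.** *For the $2N$-point scheme with $N$ large, an invariant polytope generated by a standard initial set has at least $2^{N/2}$ pairs of vertices. The smallest invariant polytope has $2N+O(1)$ pairs.*

The value of the joint spectral radius is already accessible here, because the symbol is positive on the circle up to a monomial factor [R]. The new information is the size of the polytopes.

## 6. Applications: Daubechies wavelets

Theorem 1 applies to every real spectral factor $L$. To apply Theorem 2, we take the classical minimum phase factor, which has no zeros in the closed unit disc. Let $A_N$ and $\Theta_N$ be its argument and its phase, with $A_N(0)=0$.

**Corollary 2.** *For Daubechies wavelets of every large order $N$, an invariant polytope generated by a standard initial set has at least $2^{N/4}$ pairs of vertices. Among any six consecutive large orders there is one for which the minimum phase matrices have an invariant polytope with $N+O(1)$ pairs.*

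*Proof.* We must find an order with $|\Theta_N|\le\pi/7$. As a function of $\theta=\pi t$, the difference $A_{N+1}-A_N$ is the conjugate function of $\frac12\log(P_{N+1}/P_N)(\sin^2\frac\theta2)$.

By Lemma 1(a), these logarithms converge boundedly almost everywhere to $w(\theta)=\frac12\log\bigl(3g(|\theta|/\pi)\bigr)$, $|\theta|\le\pi$. Away from $\pm\pi/2$ they converge locally with all derivatives. Splitting the conjugation integral by a smooth cutoff, we see that the conjugate functions converge to $\tilde w$ in $C^1$ on closed arcs avoiding $\pm\pi/2$.

The limiting phase is due to Kateb and Lemarié-Rieusset [KL]; we include the short computation. We have $w'(s)=\frac12\tan\frac s2$ for $|s|<\frac\pi2$, and $w'(s+\pi)=-w'(s)$. Hence
$$\tilde w'(\theta)=\frac{\cos\theta}\pi\ \mathrm{p.v.}\!\int_0^{\pi/2}\frac{1-\cos s}{\sin^2\theta-\sin^2s}\,ds=-\frac1\pi\cot\theta\,\operatorname{artanh}(\sin\theta).$$
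Thus $\tilde w=-X/\pi$, where
$$X(\theta)=\sum_{k\ge0}\frac{\sin^{2k+1}\theta}{(2k+1)^2}.$$
The function $X$ decreases on $[\frac\pi2,\pi]$, and $|X'|\le1$. By (3), $\Theta_{N+1}-\Theta_N\to-X_*/\pi$ modulo $\pi$, where
$$X_*=2X(\tfrac\pi3)-X(\tfrac\pi6)+\sum_{k\ge2}\bigl|X(\pi t_k)-X(\tfrac{2\pi}3)\bigr| .$$
The series for $X$ gives $0.97<X(\frac\pi3)<1.1$ and $0.5<X(\frac\pi6)<0.52$. The last sum lies in $[0,\frac\pi6]$. So $1.42<X_*<2.23$, and therefore
$$\frac\pi7<\frac{X_*}\pi<\frac{2\pi}7 .$$

On the circle $\mathbb R/\pi\mathbb Z$, steps of this size cannot jump over the arc $[-\frac\pi7,\frac\pi7]$. Five such steps cannot stay within its complement, which has length $5\pi/7$. $\square$

**Remark 3.** For the orders with $|\Theta_N|>\pi/7$ we prove only the lower bound.

## Appendix 1. Proof of Lemma 1

(a) Each coefficient of $P_N$ below the leading one is at most half of the next. The Eneström–Kakeya theorem locates the zeros. Comparing coefficients gives $1\le P_{N+1}/P_N\le6$ on $[0,1]$.

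For $|y|<\frac12$, the bound $\binom{N-1+k}k\le2^{N-1+k}$ on the tail of the binomial series gives
$$(1-y)^NP_N(y)=1+O(|4y(1-y)|^N).$$
For $|y|>\frac12$, dominated convergence gives
$$P_N(y)\Big/\Bigl(\tbinom{2N-2}{N-1}y^{N-1}\Bigr)\to\sum_{k\ge0}(2y)^{-k}.$$
Both statements are locally uniform, and they yield the limits of the ratio.

It follows that $P_N(\sin^2\frac{\pi t}2)^{1/N}\to3g(t)$ for $t\ne\frac12$. These functions are monotone and $g$ is continuous, so the convergence is uniform on $[0,1]$.

(b) We have
$$(\log U)'(t)=\pi\sum_{k\ge1}\bigl(-\tfrac12\bigr)^k\cot\frac{\pi\tau^kt}2 .$$
All these cotangents lie in $[0,1]$. The first equals $\tan\frac{\pi t}4\le t$. For even $k$ we have $\tau^kt\le\frac34$, so the cotangent exceeds $0.4$. Hence
$$-\frac{\pi t}2-\frac\pi{30}\le(\log U)'(t)\le\frac\pi3 . \tag{17}$$

Put $s=t/2$, so that $U(t)=g(1-s)U(1-s)$. By (17) and by the concavity of $\log\cos$, respectively,
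$$\log\frac{U(s)}{U(1-s)}\le\Bigl(\frac\pi4+\frac\pi{30}\Bigr)(1-t),\qquad \log\frac{g(1-s)}{g(s)}=\log\Bigl(4\cos^4\frac{\pi s}2\Bigr)\ge(1-t)\log4 .$$
Since $\log4-\frac\pi4-\frac\pi{30}>0.4$, this proves (b).

(c) By (17), $\log\bigl(U(\frac13)/U(t)\bigr)\le\frac{11\pi}{45}<\log\frac94$ for all $t$. As $g(\frac13)=\frac49$, we get $\kappa<\min U$.

By concavity, $\log g(t)\le\frac\pi{\sqrt3}(t-\frac23)$ on $[\frac12,1]$. Also $g(t_1)g(t_2)<1.045$ and $\sum_{k\ge3}(t_k-\frac23)=\frac1{36}$. Hence
$$\kappa\le\tfrac49\cdot1.045\cdot e^{\pi/(36\sqrt3)}<0.49 .\qquad\square$$

## Appendix 2. Proof of Theorem 3

We use the coordinate $u=\pi(t-\frac23)$, in which $\tau$ is the map $u\mapsto-u/2$. Let $J$ be the interval $\frac14\le t\le\frac78$. On it, $|u|\le5\pi/12<r$.

**Step 1. Removing the symbol.** Let $\mathcal L(t)=L(e^{i\pi t})$. Let $\mathcal L_k$ be $\mathcal L$ for even $k$ and $\overline{\mathcal L}$ for odd $k$. Given a sign $\varsigma$, choose $\zeta$ with $\zeta^2=\varsigma\overline{L(\omega)}/\lambda$, and put
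$$U_N(t)=\zeta\prod_{k\ge1}\frac{\mathcal L_k(\tau^kt)}{\mathcal L_k(2/3)} .$$
Then $\overline{\mathcal L(\tau t)U_N(\tau t)}=\varsigma\lambda U_N(t)$.

By Lemma 1(a), the zeros of $L$ stay a fixed distance away from $\omega$ and $\bar\omega$. So $|\mathcal L_k'/\mathcal L_k|\le CN$ on a fixed complex disc $D=\{|u|<4h_0\}$, whose real diameter we take inside $J$. Thus $U_N$ is analytic and zero-free in $D$, with $|U_N'/U_N|\le CN$.

From some fixed index on, the $k$-th factor of $U_N$ has logarithm $O(N2^{-k})$. Lemma 1(a) therefore gives $|U_N|=U^{pN/2}e^{o(N)}$ uniformly on $[0,1]$.

Put $F_f(t)=f(e^{i\pi t})/U_N(t)$. The square roots of $e^{i\pi t}$ are $e^{-i\pi\tau t}$ and $e^{i\pi t/2}$. So (1) becomes
$$F_{T_jf}(t)=e^{i\pi j\tau t}\,\overline{F_f(\tau t)}+\Delta(t),\qquad \Delta(t)=e^{-i\pi jt/2}E(t)F_f(t/2), \tag{18}$$
where
$$E(t)=\frac{\varsigma\,\mathcal L(t/2)U_N(t/2)}{\lambda U_N(t)},\qquad |E(t)|=\Bigl(\frac{g(t/2)U(t/2)}{U(t)}\Bigr)^{pN/2}e^{o(N)} .$$
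In the coordinate $u$, the first term of (18) is $M_jF_f$.

By (3), we can choose $\varsigma$ so that $E(\frac23)=\varepsilon e^{i\Theta}$, with $\varepsilon=\kappa^{pN/2}e^{o(N)}$. Lemma 1(b) and the continuity of $g$ and $U$ give
$$|E|\le\begin{cases}e^{o(N)}&\text{on }[0,1],\\ e^{-N/40+o(N)}&\text{on }[0,\frac78],\\ \varepsilon e^{o(N)}&\text{for }|u|\le1/N.\end{cases} \tag{19}$$

**Step 2. Taylor coefficients of small functions.** Let $K=\lfloor\sqrt N\rfloor$. Let $\Psi$ be a function on $J$ that extends analytically to $D$, with $|\Psi|\le e^{CN}\mu$ on $D$. Let $G$ be its Taylor polynomial of degree $K-1$ at $u=0$. We claim that
$$\sup_J|\Psi|\le\mu\ \Longrightarrow\ \|G\|+\sup_J|\Psi-G|\,(r/|u|)^K\le e^{o(N)}\mu, \tag{20}$$
$$\sup_{-1/N\le u\le1/N}|\Psi|\le\mu\ \Longrightarrow\ |[G]|\le CN^6\mu . \tag{21}$$

Indeed, a Taylor polynomial of degree $O(N)$ approximates $\Psi$ within $\mu$ on $|u|\le2h_0$. Suppose that $|\Psi|\le\mu$ on $[-h,h]$, where $h\le h_0$. Apply Markov's inequality to that polynomial and Cauchy's estimate to the remainder. This gives
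$$|\Psi^{(k)}|\le3(CN^2/h)^k\mu\quad\text{on }[-h,h],\qquad k\le K .$$
Taking $h=1/N$ proves (21). For (20), take $h=h_0$ and note that $(CN^2)^K=e^{o(N)}$. Use Taylor's formula for $|u|\le h_0$, and the bound $(r/|u|)^K\le e^{o(N)}$ on the rest of $J$.

**Step 3. The norm.** Let $G_f$ be the Taylor polynomial of $F_f$ of degree $K-1$. Then $c(f)=f(\omega)/\zeta$. With $\Lambda=e^{N/100}$, define the seminorm
$$s(f)=\max\Bigl\{\sup_J|F_f-G_f|(r/|u|)^K,\ \ \Lambda^{-1}\sup_{t>7/8}|F_f|,\ \ \Lambda^{-2}\sup_{t<1/4}|F_f|\Bigr\}.$$
By John's ellipsoid theorem, there is a linear map $S$ with $s(f)\le|Sf|\le\sqrt d\,s(f)$. If $G_f=0$ and $s(f)=0$, then $f=0$. So $\|\cdot\|$ is a Euclidean norm.

**Step 4. The estimates.** Let $\|f\|\le1$. Then $|F_f|\le C$ on $J$, $\ |F_f|\le\Lambda$ for $t>\frac78$, and $|F_f|\le\Lambda^2$ for $t<\frac14$. By (19), $|\Delta|\le e^{-N/300}$ on $[0,\frac78]$.

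The polynomials $f$ and $T_jf$ have degree less than $2N$ and are bounded by $e^{CN}$ on the unit circle. Hence $\Delta=F_{T_jf}-M_jF_f$ is analytic and bounded by $e^{CN}$ on $D$.

To prove (a), we consider the three parts of $[0,1]$.

- For $t>\frac78$, both $\tau t$ and $t/2$ lie in $J$, so $|F_{T_jf}|\le e^{o(N)}$. This is exponentially small after division by $\Lambda$.
- For $t<\frac14$, we have $\tau t>\frac78$, so $|F_{T_jf}|\le\Lambda+1$. This is exponentially small after division by $\Lambda^2$.
- On $J$, write $F_{T_jf}=M_jG_f+M_j(F_f-G_f)+\Delta$.

In the last decomposition, the $k$-th coefficient of $M_jG_f$ is at most $C(2r)^{-k}$. So its part of degree at least $K$ has norm at most $C2^{-K}$, and has modulus at most $C2^{-K}(|u|/r)^K$ on $J$. Since $\tau J\subset J$, the second term is at most $2^{-K}(|u|/r)^K$ in modulus, and it does not affect the Taylor polynomial. The contribution of $\Delta$ is exponentially small by (20). Altogether,
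$$\|G_{T_jf}-M_jG_f\|+s(T_jf)\le C2^{-K},$$
which implies (a).

For (b), evaluate (18) at $t=\frac23$. Use $e^{-i\pi/3}=-\omega$ and $|F_f(\frac13)-G_f(-\frac\pi3)|\le(\pi/4)^K$.

For (c), note that the difference in question consists of the first three Taylor coefficients of $\Delta$. For $|u|\le1/N$ we have $t/2\in J$, so $|\Delta|\le\varepsilon e^{o(N)}$ by (19). Now apply (21).

For (d), assume instead that $\|f\|_1\le1$. Then $|F_f|\le C$ on the complex disc $|u|\le1/N$, and Cauchy's estimate gives $|[G_f]|\le CN^2$. On $[0,1]$ we have $|F_f|\le(\min U)^{-pN/2}e^{o(N)}$. By (20), the same bound holds for $\|f\|$. Thus
$$\varepsilon\|f\|\le(\kappa/\min U)^{pN/2}e^{o(N)},$$
and Lemma 1(c) completes the proof. $\square$
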